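# Spatio-Temporal Weighted Regression with Fractional-Colored Noise: Uniform strong consistency and the exact almost sure error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fermín, Gómez, Torres, Araya and Roa showed that the geographically and temporally weighted regression estimator is strongly consistent at a point under fractional-colored noise, provided that $2H+\alpha>1$ and the local design matrix has an invertible limit. We remove the first condition. We then treat covariates with continuous paths, for which the second condition always fails. For covariates that are smooth functions of a rough Gaussian field, we prove uniform strong consistency and find the almost sure size of the maximal error, with its exact constant and with the bias included. This gives a necessary and sufficient condition for uniform strong consistency at every noise level.

**Keywords:** Geographically and Temporally Weighted Regression · Fractional-Colored Noise · Strong Consistency · Small Ball Probabilities

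**MSC:** Primary 62M30, Secondary 62G20, 60F15.

## 1 Introduction

Regression coefficients that change with place and date are common in the study of house prices and environmental records. Geographically and temporally weighted regression (GTWR) estimates them by fitting a linear model with kernel weights around each point [10, 11]. The fitted surfaces can be erratic, because covariates that are well separated over the whole region become almost collinear inside a small window [18].

The model is
$$Y_l=\beta_0(z_l)+\sum_{j=1}^p\beta_j(z_l)X_j(z_l)+\epsilon_l,\qquad l=1,\dots,n,\tag{1}$$
where $z_l=(t_l,u_l)\in\mathbb R^+\times\mathbb R^d$. The noise is Gaussian, fractional in time with Hurst index $H$, and colored in space by a Riesz kernel of order $\alpha$.

Fermín et al. [9, Theorem 3.1] obtain strong consistency of the weighted least squares estimator $\hat\beta(z)$ at one point when $2H+\alpha>1$. Their argument freezes the coefficients inside the window, so it controls the noise term and omits the bias. It also needs the normalized local design matrix to have an invertible limit. When the covariates have continuous paths, that limit has rank one.

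For nondegenerate designs the maximal error of kernel estimators is well understood. Exact almost sure constants are given in [7], varying coefficients are treated in [8], and long memory errors in [5]. Degeneracy of the kernel-weighted design matrix was studied by Phillips, Li and Gao for time series with unit root regressors. They obtained pointwise limit laws [15] and uniform bounds in probability [12]. Datta and Stein [6] study when a constant slope between Gaussian fields can be estimated on a fixed domain. Roa, Slaoui and Torres [16] prove mean square consistency of a Nadaraya–Watson estimator with fractional covariate and noise. We know of no exact almost sure law for a degenerate local design.

Our main result, Theorem 3.1, is such a law. Let $\eta\in(0,1)$ be the roughness index of the covariates, $h$ the bandwidth, and $\tau_n$ the order of the noise averaged over one window. For non-constant coefficients, almost surely,
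$$\sup_z|\hat\beta_j(z)-\beta_j(z)|\asymp\frac{(\log n)^{\eta/(d+1)}}{h^{\eta}}\Big(h+\tau_n\sqrt{\log n}\Big),$$
and we determine the constant for every balance between the two terms. The covariates may be non-Gaussian and non-stationary. At the noise level of [9], uniform strong consistency follows for all the bandwidths allowed there. Separately, the elementary Proposition 3.1 removes the condition $2H+\alpha>1$ in the nondegenerate setting of [9].

The factor $(\log n)^{\eta/(d+1)}$ comes from rare windows in which a combination of the covariates is unusually flat. The use of small ball probabilities to find such windows goes back to Csörgő and Révész [4]. We also borrow the use of shifted small balls from Csáki [3] and the counting of exceptional windows from Orey and Taylor [14].

Section 2 presents the model and the assumptions. Section 3 contains the consistency results, and Section 4 works out particular scenarios. The auxiliary lemmas are proved in the Appendix.

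## 2 The model

### 2.1 Weighted regression model

Let $d\ge1$, $D=d+1$ and $n=m^D$ with $m\to\infty$. We divide $[0,1]^D$ into $n$ equal cubes $V_l$ with centers $z_l$ and observe $(Y_l,X(z_l))$ from (1). Write $X=(X_1,\dots,X_p)^T$, $\beta=(\beta_0,\dots,\beta_p)^T$ and $\mathbf x_l=(1,X(z_l)^T)^T$. Throughout, $J$ is a fixed closed cube in $(0,1)^D$.

**Assumption M1.** The function $\beta$ is deterministic and continuously differentiable on $[0,1]^D$. The noise $W$ of Section 2.2 is independent of the field $G$ of Section 2.3.

### 2.2 Fractional-colored noise

Let $W$ be the centered Gaussian noise on $\mathbb R^D$ with
$$\mathbb E[W(f)W(f')]=H(2H-1)\iint f(t,u)f'(t',u')\,|t-t'|^{2H-2}\,\gamma_{\alpha,d}|u-u'|^{\alpha-d}\,dt\,du\,dt'\,du',$$
where $\gamma_{\alpha,d}>0$ is a constant. For $\alpha=0$ the spatial kernel is replaced by the Dirac mass.

**Assumption N1.** $1/2<H<1$ and $0\le\alpha<d$.

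We set
$$\rho=H+\frac{d+\alpha}2,\qquad \epsilon_l=a_nW(\mathbf 1_{V_l}),$$
where $a_n\ge0$ is an arbitrary deterministic sequence. Then $\operatorname{Var}\epsilon_l=Ca_n^2n^{-2\rho/D}$. The noise level of [9] is $a_n=1$, while $a_n=n^{\rho/D}$ gives errors of constant variance.

**Remark 2.1.** The noise can also be defined by a spectral density proportional to $|\omega_0|^{1-2H}|\omega'|^{-\alpha}$, with $(\omega_0,\omega')\in\mathbb R\times\mathbb R^d$. The errors then have finite variance exactly when $0<H<1$ and $-1<\alpha<d$, and the variance formula is unchanged. We call this the *full range* of parameters.

**Lemma 2.1.** *Assume N1. The following hold uniformly over $f,f'\in L^2(\mathbb R^D)$ vanishing outside $[-1,1]^D$.*

*i) $\operatorname{Var}W(f)\le C\|f\|_2^2$. Moreover $f\mapsto b^{-\rho}W(f((\cdot-x)/b))$ has the law of $W$ for all $x$ and $b>0$.*

*ii) If $\int_{i/k}^{(i+1)/k}f(t,u)\,dt=0$ for all $i\in\mathbb Z$ and almost all $u$, then $\operatorname{Var}W(f)\le o(1)\|f\|_2^2$ as $k\to\infty$.*

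*iii) $|\operatorname{Cov}(W(f),W(f'(\cdot-y)))|\le o(1)\|f\|_2\|f'\|_2$ as $|y|\to\infty$.*

*Proof.* See Appendix A.1. ∎

### 2.3 Correlated covariates

Fix $\eta\in(0,1)$ and put $\sigma=\eta+D/2$.

**Assumption C1.** $X(z)=\Psi(z,G(z))$, where:

i) $G$ is a continuous centered stationary Gaussian field with values in $\mathbb R^p$ and covariance $\mathbb E[G(z)G(0)^T]=(2\pi)^{-D}\int e^{i\omega\cdot z}F(\omega)\,d\omega$. Its spectral density satisfies
$$c(1+|\omega|)^{-2\sigma}I_p\le F(\omega)\le C(1+|\omega|)^{-2\sigma}I_p,\qquad \lim_{|\omega|\to\infty}|\omega|^{2\sigma}F(\omega)=I_p .$$

ii) $\Psi:[0,1]^D\times\mathbb R^p\to\mathbb R^p$ is of class $C^2$, and its Jacobian $\partial_2\Psi$ in the second variable is everywhere invertible.

We write $M(z)=\partial_2\Psi(z,G(z))$.

**Remark 2.2.** A linear $\Psi$ gives, for example, correlated Matérn covariates of smoothness $\eta$. These are centered and have a Hölder continuous covariance, as required in [9]. Other choices give log-normal covariates, bounded covariates, or covariates with a trend.

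We do not use Assumption C2 of [9]. It asks that the covariance of $X_jX_k$ be continuous and also vanish asymptotically between points more than a few cells apart. For a field that does not change with $n$, this forces $X_jX_k$ to be non-random.

### 2.4 The weighted least squares estimator

Let $\mathbf X$ be the matrix with rows $\mathbf x_l^T$, and let $\mathcal W(z)$ be diagonal with entries $K((z_l-z)/h)$. The estimator is
$$\hat\beta(z)=(\mathbf X^T\mathcal W(z)\mathbf X)^{-1}\mathbf X^T\mathcal W(z)Y .$$

**Assumption K1.**

i) $K\ge0$ is even, Hölder continuous and supported in $[-1,1]^D$, and $\int K=1$.

ii) The bandwidth $h=h_n$ satisfies $n^{c}\le nh^D\le n^{1-c}$ for some $c>0$ and all large $n$.

Condition ii) covers the bandwidths of [9, Theorem 3.1], for which $h^D$ is regularly varying with index in $(-1,0)$. Condition i) covers the bisquare kernel, but not the Gaussian one.

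## 3 Consistency

Let $w_l=w_l(z)$ be the kernel weights normalized to sum to one. Put $\Gamma_n(z)=\sum_lw_l\mathbf x_l\mathbf x_l^T$, and let $\Lambda_n(z)$ be its least eigenvalue. Then
$$\hat\beta(z)-\beta(z)=\Gamma_n(z)^{-1}\sum_lw_l\mathbf x_l(B_l+\epsilon_l),\qquad B_l=\mathbf x_l^T(\beta(z_l)-\beta(z)).\tag{2}$$

We first settle the nondegenerate case.

**Proposition 3.1.** *Let $(H,\alpha)$ lie in the full range and let $a_n=1$. Let the covariates be arbitrary, possibly dependent on the noise, and let the weights be nonnegative. Almost surely, for all large $n$ and all $z$ with $\Lambda_n(z)>0$,*
$$|\hat\beta(z)-\beta(z)|\le\Lambda_n(z)^{-1/2}\Big[\Big(\sum_lw_lB_l^2\Big)^{1/2}+Cn^{-\rho/D}\sqrt{\log n}\Big].$$
*In particular, if K1 holds, $\beta$ is continuous and $\Gamma_n(z)$ converges almost surely to an invertible matrix, then $\hat\beta(z)\to\beta(z)$ almost surely.*

*Proof.* If $a=\Gamma_n^{-1}\sum w_l\mathbf x_lr_l$, then
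$$a^T\Gamma_na=\sum w_l(a^T\mathbf x_l)r_l\le(a^T\Gamma_na)^{1/2}\Big(\sum w_lr_l^2\Big)^{1/2}.$$
Hence
$$|a|\le\Lambda_n^{-1/2}\Big(\sum w_lr_l^2\Big)^{1/2}.\tag{3}$$
The Gaussian tail bound and the Borel–Cantelli lemma give $\max_l|\epsilon_l|\le Cn^{-\rho/D}\sqrt{\log n}$ eventually. For the last claim, use $\sum w_lB_l^2\le\operatorname{tr}\Gamma_n\cdot\max_{w_l>0}|\beta(z_l)-\beta(z)|^2$. ∎

The convergence of $\Gamma_n(z)$ assumed here is the conclusion of [9, Lemma 3.1]. The bound on the noise term uses only the marginal law of the errors, so it also applies to the cells and kernels of [9]. Thus neither $2H+\alpha>1$ nor independence between noise and covariates is needed there.

From now on we assume M1, N1, C1 and K1, so that $\Lambda_n(z)\to0$.

**Remark 3.1 (Notation).**

1. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(K)=L^2(K(y)dy)$. The subspace orthogonal to the constants is $L^2_0(K)$. For $g\in\mathbb R^D$, it contains the linear function $y\mapsto g\cdot y$, which we denote by $g\cdot y$.

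2. For $\psi\in L_0^2(K)$, put $\xi_{x,b}(\psi)=b^{-\rho}W\big((K\psi)((\cdot-x)/b)\big)$. By Lemma 2.1 its standard deviation is $\mathsf s(\psi)=\|\Sigma^{1/2}\psi\|$, where $\Sigma$ is a bounded positive operator on $L^2_0(K)$ that does not depend on $(x,b)$.

3. With $\mathsf v_D$ the volume of the unit ball of $\mathbb R^D$, put
$$\nu=\frac{D}{2\eta+D},\qquad \kappa_0=\frac{\pi\,\mathsf v_D}{2(2\pi)^D\sin\pi\nu}\int K^\nu,\qquad \kappa=(1-\nu)\,\kappa_0\,(2\nu\kappa_0)^{D/(2\eta)}.\tag{4}$$

4. Put $\ell=\log(1/h)$, which is of order $\log n$, and
$$\tau_n=a_nn^{-1}h^{\rho-D},\qquad Q_n=(D\ell/\kappa)^{\eta/D},\qquad \Theta_n=h\|\nabla\beta\|_\infty+\tau_n\sqrt{2D\ell}.$$

5. With $e_1,\dots,e_p$ the standard basis of $\mathbb R^p$, define the continuous random functions
$$g(z)=\nabla\beta_0(z)+\sum_{j=1}^pX_j(z)\nabla\beta_j(z),\qquad \mathbf m_0(z)=-M(z)^{-1}X(z),\qquad \mathbf m_j(z)=M(z)^{-1}e_j .$$

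The limit law involves the following deterministic function of $g\in\mathbb R^D$ and $a\ge0$:
$$\Phi(g,a)=\max_{0\le\theta\le1}\theta^{\eta/D}\sup_{\phi\in L_0^2(K),\,\|\phi\|\le1}\Big\{\langle\phi,g\cdot y\rangle+a\sqrt{1-\theta}\;\mathsf s(\phi)\Big\}.\tag{5}$$
It is Lipschitz and positively homogeneous, and $\Phi(g,a)\ge\max\{\Phi(g,0),\Phi(0,a)\}$. Direct maximization gives
$$\Phi(g,0)=\|g\cdot y\|,\qquad \Phi(0,a)=a\,\|\Sigma\|^{1/2}\,\nu^{1/2}(1-\nu)^{\eta/D}.\tag{6}$$

To describe a window with center $x$ and bandwidth $b$, let
$$G_{x,b}(y)=b^{-\eta}\Big(G(x+by)-\int K(y')G(x+by')\,dy'\Big),\qquad S_{x,b}=\int K\,G_{x,b}G_{x,b}^T .$$
Since $F>0$, the matrix $S_{x,b}$ is almost surely invertible. For $v\in\mathbb R^p$ put $\varphi^v_{x,b}=v^TS_{x,b}^{-1}G_{x,b}\in L_0^2(K)$. Define $T_n(x,b)\in\mathbb R^p$ by
$$v^TT_n(x,b)=h\,\langle\varphi^v_{x,b},g(x)\cdot y\rangle+\tau_n\,\xi_{x,b}(\varphi^v_{x,b}),\tag{7}$$
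where the stochastic integral is taken conditionally on $G$.

Let $\mathcal V_k\subset L^2(K)$ be the closed subspace of functions of $(\lfloor kt\rfloor,u)$, with orthogonal projection $\Pi_k$. It contains the constants. Put
$$\mu_k(x,b)=\min_{|v|=1}\|(I-\Pi_k)\,v^TG_{x,b}\|.$$
For every unit vector $v$,
$$\|\varphi^v_{x,b}\|\le\frac1{\mu_k(x,b)},\qquad \|\Pi_k\varphi^v_{x,b}\|\le\frac1{2\mu_k(x,b)}.\tag{8}$$
Indeed, with $a=S_{x,b}^{-1}v$ we have $\|\varphi^v\|^2=a^Tv\le|a|$ and $\|(I-\Pi_k)\varphi^v\|\ge\mu_k|a|$. These two facts give the first bound, and also $\|\Pi_k\varphi^v\|^2\le|a|-\mu_k^2|a|^2\le(2\mu_k)^{-2}$.

We need three auxiliary lemmas. The first gives the probability of a flat window.

**Lemma 3.1.** *Fix $k\ge1$, $r_0>0$ and an orthonormal basis $v_1,\dots,v_p$. As $(b,r)\to(0,0)$,*

*i) $\limsup r^{D/\eta}\log\mathbb P(\mu_k(x,b)\le r)\le-\kappa$;*

*ii) $\liminf r^{D/\eta}\log\mathbb P\big(\|v_1^TG_{x,b}\|\le r,\ \|v_i^TG_{x,b}\|\le r_0\text{ for }i\ge2\big)\ge-\kappa$.*

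*Proof.* See Appendix A.2. ∎

The second replaces the estimation error by $T_n$.

**Lemma 3.2.** *Fix $\gamma,C_0>0$. For each $n$, let $\mathcal P_n$ be a deterministic set of $n^{O(1)}$ pairs $(x,b)$ with $x\in J$ and $|b-h|\le C_0h^{1+\gamma}$. Almost surely, uniformly over $(x,b)\in\mathcal P_n$, unit vectors $v$, and $z\in J$ with $|z-x|\le C_0h^{1+\gamma}$,*
$$\|\varphi^v_{x,b}\|=O(Q_n),\qquad |T_n(x,b)|=O(Q_n\Theta_n),\qquad \Lambda_n(z)^{-1/2}=O(Q_nh^{-\eta}),\tag{9}$$
$$h^\eta\big(\hat\beta_j(z)-\beta_j(z)\big)=\mathbf m_j(x)^TT_n(x,b)+o(Q_n\Theta_n),\qquad j=0,\dots,p.\tag{10}$$

*Proof.* See Appendix A.3. ∎

The third produces windows in which the covariates and the noise are both exceptional.

**Lemma 3.3.** *Fix $\theta\in(0,1)$, $\gamma\in(0,1/4)$, a unit vector $v$, a polynomial $\phi\in L^2_0(K)$ with $\|\phi\|=1$, and a cube $J'\subset J$. Almost surely, for all large $n$ there is $x\in J'\cap h\ell\,\mathbb Z^D$ such that $\varphi=\varphi^v_{x,h}$ satisfies*
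$$\langle\varphi,\phi\rangle\ge\tfrac12(1-3\gamma)\theta^{\eta/D}Q_n,\qquad \xi_{x,h}(\varphi)\ge\sqrt{2D(1-\theta)\ell}\,\big(\mathsf s(\varphi)-\gamma\|\varphi\|\big).\tag{11}$$

*Proof.* See Appendix A.4. ∎

We can now state the main theorem.

**Theorem 3.1.** *Assume M1, N1, C1 and K1. Almost surely, $\hat\beta$ is well defined on $J$ for all large $n$, and for $j=0,\dots,p$,*
$$\sup_{z\in J}|\hat\beta_j(z)-\beta_j(z)|=\frac{1}{2h^\eta}\Big(\frac{D\ell}{\kappa}\Big)^{\eta/D}\Big[\max_{z\in J}|\mathbf m_j(z)|\,\Phi\big(h\,g(z),\,\tau_n\sqrt{2D\ell}\big)+o(\Theta_n)\Big].\tag{12}$$
*Consequently, $\sup_J|\hat\beta-\beta|\to0$ almost surely if and only if*
$$\frac{a_n\,(\log n)^{1/2+\eta/D}}{n\,h^{D+\eta-\rho}}\longrightarrow0.\tag{13}$$
*If (13) fails, the convergence does not hold in probability either. For $a_n=1$, condition (13) always holds.*

*Proof.* Below, $C$ may depend on the sample point, but not on $n$ or $\gamma$. If $\Theta_n=0$, the error (2) vanishes, so we consider only indices with $\Theta_n>0$.

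**Upper bound.** Fix $\gamma\in(0,1/4)$. Choose $k$ so large that every $\psi\perp\mathcal V_k$ satisfies
$$|\langle\psi,g\cdot y\rangle|\le\gamma|g|\,\|\psi\|\quad(g\in\mathbb R^D),\qquad \mathsf s(\psi)\le\gamma\|\psi\|.\tag{14}$$
The first bound holds because $g\cdot y$ is within $|g|/k$ of $\mathcal V_k$. The second is Lemma 2.1 ii) applied to $f=K\psi$.

Put $b_i=i^{-1/\gamma}$ and $\ell_i=\log(1/b_i)$. Let $\mathcal N_i\subset J$ be a $b_i^{1+\gamma}$-net with $O(b_i^{-(1+\gamma)D})$ points, and let $\mathcal U$ be a finite $\gamma$-net of the unit sphere of $\mathbb R^p$.

The variable $\zeta^v_{x,b}=\xi_{x,b}(\varphi^v_{x,b})/\mathsf s(\varphi^v_{x,b})$ is standard normal and independent of $G$. By Lemma 3.1 i), for each $\lambda\in(0,1)$,
$$\mathbb E\exp\Big\{\lambda\Big(\kappa\,\mu_k(x,b)^{-D/\eta}+\tfrac12(\zeta^v_{x,b})^2\Big)\Big\}$$
is bounded for small $b$. Consider the event that
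$$\kappa\,\mu_k(x,b_i)^{-D/\eta}+\tfrac12(\zeta^v_{x,b_i})^2\le(1+3\gamma)D\ell_i\qquad\text{for all }x\in\mathcal N_i,\ v\in\mathcal U.\tag{15}$$
By Markov's inequality and a union bound, it fails with probability at most $b_i^{2\gamma D-o(1)}=i^{-2D+o(1)}$. So (15) holds almost surely for all large $i$.

Given $n$, choose $i$ with $b_{i+1}<h\le b_i$. Then $b_i-h=O(h^{1+\gamma})$ and $\ell_i=\ell+o(1)$. For $x\in\mathcal N_i$ put
$$\theta=\frac{\kappa\,\mu_k(x,b_i)^{-D/\eta}}{(1+3\gamma)D\ell_i}.$$
By (15), $\theta\in[0,1]$ and, for $v\in\mathcal U$,
$$\mu_k^{-1}\le(1+C\gamma)\theta^{\eta/D}Q_n,\qquad |\zeta^v|\le(1+C\gamma)\sqrt{2D(1-\theta)\ell}.$$
Write $\varphi=\varphi^v_{x,b_i}$, and note that $\Pi_k\varphi\in L_0^2(K)$. By (7), (14) and (8),
$$\begin{aligned}v^TT_n(x,b_i)&\le h\langle\Pi_k\varphi,g(x)\cdot y\rangle+\tau_n|\zeta^v|\,\mathsf s(\Pi_k\varphi)+\gamma\|\varphi\|\big(h|g(x)|+\tau_n|\zeta^v|\big)\\&\le\tfrac12Q_n\Big[\Phi\big(hg(x),\tau_n\sqrt{2D\ell}\big)+C\gamma\Theta_n\Big].\end{aligned}$$
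Since $|T_n|\le(1-\gamma)^{-1}\max_{v\in\mathcal U}v^TT_n$, the same bound holds for $|T_n(x,b_i)|$ with a larger $C$.

Now apply Lemma 3.2 with $\mathcal P_n=\mathcal N_i\times\{b_i\}$, which covers every $z\in J$. By (9), $\hat\beta$ is eventually well defined on $J$. By (10), letting $\gamma\to0$ along a sequence, we obtain the upper bound in (12).

**Lower bound.** Fix a sample point at which Lemma 3.2 holds for $\mathcal P_n=(J\cap h\ell\mathbb Z^D)\times\{h\}$, and at which Lemma 3.3 holds for a countable dense family of its parameters.

Every subsequence has a further subsequence along which $hg(\cdot)/\Theta_n$ converges uniformly to a continuous function $\bar g$, and $\tau_n\sqrt{2D\ell}/\Theta_n\to\bar\tau$. Since $\Phi$ is homogeneous and continuous, it suffices to prove that along such a subsequence, for every $z^*\in J$,
$$\liminf\frac{2h^\eta}{Q_n\Theta_n}\sup_J|\hat\beta_j-\beta_j|\ge|\mathbf m_j(z^*)|\,\Phi(\bar g(z^*),\bar\tau).\tag{16}$$

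For rational $\theta\in(0,1)$ and $\psi$ in the unit ball of $L_0^2(K)$, put
$$f=\bar g(z^*)\cdot y+\bar\tau\sqrt{1-\theta}\;\Sigma^{1/2}\psi .$$
By duality in (5), $\Phi(\bar g(z^*),\bar\tau)$ is the supremum of $\theta^{\eta/D}\|f\|$ over these $\theta$ and $\psi$. Fix one such pair. We may assume $f\ne0$ and $\mathbf m_j(z^*)\ne0$.

From the countable family, choose $\phi$ within $\gamma$ of $f/\|f\|$ and $v$ within $\gamma$ of $\mathbf m_j(z^*)/|\mathbf m_j(z^*)|$. Choose $J'$ so that on it $\bar g$ and $\mathbf m_j$ are within $\gamma$ of their values at $z^*$. Let $x$ and $\varphi$ be given by Lemma 3.3. Using (7), (9), (11) and $\mathsf s(\varphi)\ge\langle\varphi,\Sigma^{1/2}\psi\rangle$, we get for large $n$
$$\frac{v^TT_n(x,h)}{\Theta_n}\ge\langle\varphi,f\rangle-C\gamma Q_n\ge\|f\|\langle\varphi,\phi\rangle-C\gamma Q_n\ge\tfrac12Q_n\big(\theta^{\eta/D}\|f\|-C\gamma\big).$$
By (9) we also have $\mathbf m_j(x)^TT_n\ge|\mathbf m_j(z^*)|\,v^TT_n-C\gamma Q_n\Theta_n$. Apply (10) with $z=x$, let $\gamma\to0$, and take the supremum over $\theta$ and $\psi$. This proves (16), and hence (12).

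**The criterion.** We have $h^{1-\eta}Q_n\to0$, $\mathbf m_1\ne0$, and $ca\le\Phi(g,a)\le C(|g|+a)$. So by (12), up to an additive $o(1)$, the error $\sup_J|\hat\beta-\beta|$ eventually lies between two positive random multiples of $\tau_nh^{-\eta}\ell^{1/2+\eta/D}$. This sequence has the order of the expression in (13). If (13) fails, the error has an almost surely positive lower limit along a deterministic subsequence, which excludes convergence in probability.

Finally, let $a_n=1$. Then $1<\rho<D$ and $h\ge n^{-1/D}$ give $\tau_nh^{-\eta}\le n^{-(\rho-\eta)/D}$, so (13) holds. ∎

## 4 Study of particular scenarios

We first isolate the noise term, which is the quantity studied in [9]. We then give the total error at the noise level of that paper.

**Corollary 4.1.** *Assume M1, C1 and K1.*

*i) Assume N1 and $a_n>0$, and put $N(z)=(\mathbf X^T\mathcal W(z)\mathbf X)^{-1}\mathbf X^T\mathcal W(z)\epsilon$. Almost surely,*
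$$\frac{\sup_J|N_j|}{\tau_nh^{-\eta}\,\ell^{1/2+\eta/D}}\longrightarrow\frac{\|\Sigma\|^{1/2}}2\Big(\frac D{\kappa_0}\Big)^{1/2+\eta/D}\max_J|\mathbf m_j| .$$

*ii) Let $a_n=1$, let $(H,\alpha)$ lie in the full range, and suppose $n^{-\rho/D}\sqrt{\log n}=o(h)$. Almost surely,*
$$\frac{\sup_J|\hat\beta_j-\beta_j|}{h^{1-\eta}\,\ell^{\eta/D}}\longrightarrow\frac12\Big(\frac D\kappa\Big)^{\eta/D}\max_{z\in J}|\mathbf m_j(z)|\Big(\int(g(z)\cdot y)^2K(y)\,dy\Big)^{1/2}.$$

*Proof.* For i), apply Theorem 3.1 with $\beta=0$ and use (4) and (6).

For ii), Theorem 3.1 with $a_n=0$ gives the stated limit for the noiseless estimator. By (3) and the last bound in (9), which involves only the covariates, the noise changes the estimator by
$$O\big(Q_nh^{-\eta}n^{-\rho/D}\sqrt{\log n}\big)=o(Q_nh^{1-\eta}).$$
∎

The extra condition in ii) follows from K1 whenever $2H+d+\alpha\ge2$, and in particular whenever $2H+\alpha>1$. In the rest of the full range it holds for $h=n^{-a}$ with $0<a<\rho/D$. So uniform strong consistency is attained for every pair $(H,\alpha)$ in the full range.

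The limit in ii) is almost surely positive unless $\beta$ is constant on $J$, because $X(z)$ has a density. At this noise level the bias is therefore the leading part of the error.

For errors of constant variance, condition (13) is a real restriction. It reads
$$(nh^D)^{1-\rho/D}\,h^\eta\big/(\log n)^{1/2+\eta/D}\to\infty.$$
Take, for instance, $d=2$, $\alpha=0$, $\eta=1/2$ and $h=n^{-a}$ with $0<a<1/3$. Uniform strong consistency holds exactly when $a<(4-2H)/(15-6H)$. For the Hurst indices $0.65$ and $0.90$ simulated in [9], the thresholds are $9/37$ and $11/48$.

**Remark 4.1.** Some roughness of the covariates is needed. Let $p=1$, and let $X$ be continuously differentiable with $\nabla X(z)\ne0$. By Taylor's formula, the noiseless slope error tends to $\langle\nabla X(z)\cdot y,\,g(z)\cdot y\rangle/\|\nabla X(z)\cdot y\|^2$, which in general is not zero. We have not treated $\eta=1$, the boundary of the domain, or the exact size of the noise term outside N1.

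## A Appendix

We use the following known results for centered Gaussian elements of a separable Hilbert space. The sets $A,A'$ are closed, convex and symmetric.

* **Anderson's inequality** [13]. If $\operatorname{Cov}Z\le\operatorname{Cov}Z'$, then $\mathbb P(Z'\in A)\le\mathbb P(Z\in A)$.
* **Shift inequality** [13]. If $f$ has Cameron–Martin norm $a$, then $\mathbb P(Z\in f+A)\ge e^{-a^2/2}\,\mathbb P(Z\in A)$.
* **Correlation inequality** [17]. $\mathbb P(Z\in A\cap A')\ge\mathbb P(Z\in A)\,\mathbb P(Z\in A')$.
* **Decoupling inequality** [2, Theorem 1]. If the covariance of $(Z_1,\dots,Z_N)$ is at most $q$ times its block diagonal part, then $\mathbb P(Z_i\in E_i\text{ for all }i)\le\prod_i\mathbb P(Z_i\in E_i)^{1/q}$ for all Borel sets $E_i$.

The last two are stated in finite dimension in the references and extend by finite-dimensional approximation. We also use Slepian's inequality and Dudley's modulus of continuity [1].

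We write $\|f\|_{(s)}^2=(2\pi)^{-D}\int|\hat f|^2(1+|\omega|^2)^s\,d\omega$. The rescaled field $b^{-\eta}G(b\,\cdot)$ has spectral density
$$F_b(\omega)=b^{-2\sigma}F(\omega/b)\asymp(b+|\omega|)^{-2\sigma}I_p .$$

### A.1 Proof of Lemma 2.1

The scaling property follows from a change of variables.

For $y=(y_0,y')$, the covariance in iii) is the bilinear form of an operator $A_{y_0}\otimes B_{y'}$ on $L^2([-1,1])\otimes L^2([-1,1]^d)$. The kernels of the factors are multiples of $|t-t'-y_0|^{2H-2}$ and $|u-u'-y'|^{\alpha-d}$. When $\alpha=0$, the second factor is a translation followed by restriction.

The kernels are locally integrable and vanish at infinity. By Young's inequality, the norms of $A_{y_0}$ and $B_{y'}$ are bounded and tend to zero as $|y_0|\to\infty$ and $|y'|\to\infty$ respectively. The same is clear for $B_{y'}$ when $\alpha=0$. This gives i) and iii).

The operator $A_0$ is compact, since its convolution kernel is an $L^1$ limit of continuous ones. Let $E_k$ denote averaging over the intervals $[i/k,(i+1)/k)$. Since $E_k\to I$ strongly, $\|(I-E_k)A_0\|\to0$. In ii) we have $f=((I-E_k)\otimes I)f$, and the claim follows. ∎

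### A.2 Proof of Lemma 3.1

Let $Z_\eta$ be the scalar stationary Gaussian field with spectral density $(1+|\omega|^2)^{-\eta-D/2}$. Let $\lambda_i$ be the eigenvalues of its covariance operator in $L^2(K)$. Widom's theorem [19] gives
$$\#\{i:\lambda_i>\lambda\}\sim(2\pi)^{-D}\,\mathsf v_D\,\lambda^{-\nu}\int K^\nu\qquad(\lambda\to0).$$
This holds in every dimension, for every $\eta>0$, and for every nonnegative, compactly supported, Riemann integrable weight $K$ with positive integral.

Since $\int_0^\infty s^{-\nu}(1+s)^{-1}ds=\pi/\sin\pi\nu$, it follows that
$$-\log\mathbb E\,e^{-s\|Z_\eta\|^2/2}=\tfrac12\sum_i\log(1+s\lambda_i)\sim\kappa_0s^\nu\qquad(s\to\infty).$$
De Bruijn's Tauberian theorem (see [13]) then gives
$$-\log\mathbb P(\|Z_\eta\|\le r)\sim\sup_{s>0}\big(\kappa_0s^\nu-sr^2/2\big)=\kappa\,r^{-D/\eta}\qquad(r\to0).\tag{17}$$

**Part i).** Fix a small $\gamma>0$. For small $b$ we have $F_b\ge(1-\gamma)^2(1+|\omega|^2)^{-\sigma}I_p$. For $|\omega|\ge Rb$ with $R$ large, this follows from the limit in C1. For $|\omega|<Rb$, it follows from $F_b\ge c((1+R)b)^{-2\sigma}I_p$.

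Since $I-\Pi_k$ annihilates constants, Anderson's inequality gives, for each unit $v$,
$$\mathbb P\big(\|(I-\Pi_k)v^TG_{x,b}\|\le r\big)\le\mathbb P\big(\|(I-\Pi_k)Z_\eta\|\le r/(1-\gamma)\big).\tag{18}$$

Choose a multiple $k'$ of $k$ and a step function $0\le K'\le K$, constant on the cubes of the grid of side $1/k'$, whose constant in (4) is at least $\kappa-\gamma$. Write $\|\cdot\|'$ for the norm of $L^2(K')$. In that space the time average $E=E_{k'}\otimes I$ is the orthogonal projection onto the functions of $(\lfloor k't\rfloor,u)$. Hence $\|(I-\Pi_k)f\|\ge\|f-Ef\|'$ for every $f$.

On each time slab, $EZ_\eta$ is a stationary field in $u\in\mathbb R^d$ with spectral density at most $k'(1+|\omega'|^2)^{-\sigma}$, and $\sigma=(\eta+\frac12)+\frac d2$. Apply Anderson's inequality and (17) in dimension $d$ on each slab, and combine the finitely many slabs by the correlation inequality. This gives
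$$-\log\mathbb P(\|EZ_\eta\|'\le\gamma r)=O\big(r^{-d/(\eta+1/2)}\big)=o(r^{-D/\eta}).$$
By the correlation inequality again,
$$\mathbb P(\|Z_\eta-EZ_\eta\|'\le r)\le\frac{\mathbb P(\|Z_\eta\|'\le(1+\gamma)r)}{\mathbb P(\|EZ_\eta\|'\le\gamma r)}.$$
Use (17) for $K'$ and let $\gamma\to0$. The left side of (18) is then at most $\exp\{-(\kappa-o(1))r^{-D/\eta}\}$, uniformly in $v$.

It remains to take the minimum over $v$. Since $\eta<1$,
$$\mathbb E\|G_{x,b}\|^2\le C\int\min(1,|\omega|^2)|\omega|^{-2\sigma}d\omega<\infty .$$
Thus $\mathbb P(\|G_{x,b}\|>r^{-D/\eta})\le2\exp(-cr^{-2D/\eta})$. Outside this event, $\mu_k\le r$ implies $\|(I-\Pi_k)v^TG_{x,b}\|\le r+r^2$ for some $v$ in an $r^{2+D/\eta}$-net of the sphere. The net has $r^{-O(1)}$ points, so a union bound proves i).

**Part ii).** Choose $R$ such that $F_b\le(1+\gamma)^2(1+|\omega|^2)^{-\sigma}I_p$ for $|\omega|>R$ and $b\le1$.

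Let $\psi\in L_0^2(K)^p$ and $f=K\psi$. Then $\int f=0$. Pair $f$ with $\chi(y)(e^{-i\omega\cdot y}-1)$, where $\chi$ is a smooth cutoff equal to one on $[-1,1]^D$. This gives $|\hat f(\omega)|\le C_R|\omega|\,\|f\|_{(-\sigma-1)}$ for $|\omega|\le R$. Since $|\omega|^{2-2\sigma}$ is locally integrable,
$$\operatorname{Var}\langle\psi,G_{x,b}\rangle\le(1+\gamma)^2\|f\|_{(-\sigma)}^2+C_\gamma^2\|f\|^2_{(-\sigma-1)}.$$

Let $Z=(1+\gamma)Z_\eta+C_\gamma Z_{\eta+1}$, with independent terms. The last display says that the covariance of $G_{x,b}$ is dominated by that of $p$ independent copies of $Z$ projected onto $L_0^2(K)$. This vector is rotation invariant, and projection decreases norms. By Anderson's inequality, the probability in ii) is at least
$$\mathbb P\Big(\|Z_\eta\|\le\frac{1-\gamma}{1+\gamma}\,r\Big)\;\mathbb P\big(\|Z_{\eta+1}\|\le\gamma r/C_\gamma\big)\;\mathbb P(\|Z\|\le r_0)^{p-1}.$$
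The last factor is a positive constant. By (17), the second is $\exp\{-o(r^{-D/\eta})\}$. Apply (17) to the first factor and let $\gamma\to0$. ∎

### A.3 Proof of Lemma 3.2

All estimates below are almost sure and uniform in the stated ranges. The exponent $c>0$ may decrease from line to line.

**Preliminary bounds.** By Lemma 3.1 i), for fixed $c_1>0$ and large $n$,
$$\mathbb P(\mu_1(x,b)\le c_1/Q_n)\le\exp\big(-\tfrac12c_1^{-D/\eta}D\ell\big).$$
For small $c_1$ this is summable over $\mathcal P_n$ and $n$. So (8) gives $\|\varphi^v_{x,b}\|=O(Q_n)$, which is equivalent to $\|S_{x,b}^{-1}\|=O(Q_n^2)$.

Conditionally on $G$, the Gaussian tail bound gives $|\xi_{x,b}(\varphi^{e_i}_{x,b})|=O(Q_n\sqrt\ell)$ for $i=1,\dots,p$. Hence $|T_n|=O(Q_n\Theta_n)$.

**The design matrix.** Write $M=M(x)$ and
$$\bar X=\sum w_lX(z_l),\qquad \tilde X_l=h^{-\eta}(X(z_l)-\bar X),\qquad \tilde S=\sum w_l\tilde X_l\tilde X_l^T .$$
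Since $\mathbb E|G(z)-G(z')|^2\le C|z-z'|^{2\eta}$, the field $G$ has modulus of continuity $O(s^\eta\sqrt{\log(1/s)})$ on $[0,1]^D$. For $|z'-x|=O(h)$, Taylor's formula therefore gives
$$X(z')-X(x)=M\,(G(z')-G(x))+O(h+h^{2\eta}\ell).$$

Let $z'\in V_l$ be such a point and put $y=(z'-x)/b$. By K1 ii), $(z_l-z)/h=y+O(n^{-c})$. The Hölder continuity of $K$ and the modulus of $G$ now give
$$nh^Dw_l=K(y)+O(n^{-c}),\qquad \tilde X_l=MG_{x,b}(y)+O(n^{-c}),\qquad |G_{x,b}(y)|=O(\sqrt\ell).\tag{19}$$
Integrating over the cells, we obtain $\tilde S=MS_{x,b}M^T+O(n^{-c})$. In particular $\|\tilde S^{-1}\|=O(Q_n^2)$.

For $a=(a_0,a')\in\mathbb R\times\mathbb R^p$ we have
$$a^T\Gamma_na=(a_0+a'^T\bar X)^2+h^{2\eta}a'^T\tilde Sa'.$$
Since $\bar X$ is bounded, the last bound in (9) follows.

**The noise.** Put $U(z)=nh^{D-\rho}\sum w_l\tilde X_lW(\mathbf 1_{V_l})$, so that $\sum w_l\tilde X_l\epsilon_l=\tau_nU(z)$. By (19),
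$$U(z)-M\xi_{x,b}(G_{x,b})=h^{-\rho}W(f),$$
where $f$ is determined by $G$, is supported in a cube of side $O(h)$, and satisfies $\|f\|_\infty=O(n^{-c})$. By Lemma 2.1 i), given $G$, this difference is centered Gaussian with standard deviation $O(n^{-c})$.

A union bound and the Borel–Cantelli lemma show that the difference is $O(n^{-c/2})$ for all pairs in $\mathcal P_n$ and all $z$ in a grid of mesh $n^{-C'}$ with $|z-x|\le2C_0h^{1+\gamma}$. The weights are Hölder continuous in $z$ with a constant polynomial in $n$, and $\max_l|W(\mathbf 1_{V_l})|\le1$ eventually. So for large $C'$ the bound extends to all $z$ in the stated range. The same argument gives $\sum w_l\epsilon_l=O(\tau_n\sqrt\ell)$.

**The expansion.** By uniform continuity of $X$ and $\nabla\beta$,
$$B_l=g(x)\cdot(z_l-z)+B_l',\qquad \max_{w_l>0}|B'_l|=o(h),$$
and $B'_l=0$ if $\beta$ is constant. So $B'_l=o(\Theta_n)$ in both cases. By (19), the preceding step and (7),
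$$\sum w_l\tilde X_l\big(g(x)\cdot(z_l-z)+\epsilon_l\big)=MS_{x,b}T_n(x,b)+O(n^{-c}\Theta_n).$$

Let $\beta'=(\beta_1,\dots,\beta_p)^T$. The normal equations give
$$h^\eta(\hat\beta'(z)-\beta'(z))=\tilde S^{-1}\sum w_l\tilde X_l(B_l+\epsilon_l)=(M^{-1})^TT_n(x,b)+o(Q_n\Theta_n).$$
Here the contribution of $B'_l$ is bounded as in (3), with $\tilde S$ in place of $\Gamma_n$. All other errors are $O(n^{-c}\Theta_n)$ multiplied by powers of $\ell$. This proves (10) for $j\ge1$.

For the intercept,
$$\hat\beta_0(z)-\beta_0(z)=\sum w_l(B_l+\epsilon_l)-\bar X^T(\hat\beta'(z)-\beta'(z)).$$
The sum is $O(\Theta_n)$ and $\bar X=X(x)+o(1)$, which gives (10) for $j=0$. ∎

### A.4 Proof of Lemma 3.3

**Step 1: good windows.** Complete $v=v_1$ to an orthonormal basis $v_1,\dots,v_p$. Choose polynomials $\phi_2,\dots,\phi_p$ such that $\phi,\phi_2,\dots,\phi_p$ are orthonormal in $L_0^2(K)$. Put
$$r=\big[(1-3\gamma)\theta^{\eta/D}Q_n\big]^{-1}.$$
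For a small constant $r_0>0$, call $x$ *good* if
$$\|v^TG_{x,h}-r\phi\|\le(1-\gamma)r,\qquad \|v_i^TG_{x,h}-\phi_i\|\le2r_0\quad(i\ge2).$$

Let $P$ be the projection onto the orthogonal complement of $\{v_i^TG_{x,h}:i\ge2\}$. We fix $r_0$ so small that $\|P\phi\|\ge1-\gamma$ at every good point.

Put $Z=P\,v^TG_{x,h}$. Both $\varphi^v_{x,h}$ and $Z/\|Z\|^2$ lie in the span of the components of $G_{x,h}$, and both have inner product $\mathbf 1_{\{i=1\}}$ with $v_i^TG_{x,h}$. Hence they are equal.

At a good point $\|Z-rP\phi\|\le r\|P\phi\|$. Squaring gives $\|Z\|^2\le2r\langle Z,\phi\rangle$, that is, $\langle\varphi^v_{x,h},\phi\rangle\ge1/(2r)$. This is the first inequality in (11).

**Step 2: there are many good windows.** Split $J'\cap h\ell\mathbb Z^D$ into $N=\lceil h^{-(1-\theta)D}\rceil$ groups, each with at least $ch^{-\theta D}\ell^{-D}$ points. We show that every group contains a good point, outside an event whose probability is summable in $n$.

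Put $R=\ell^{3/(1-\eta)}$. Let $F^{(1)}=F_h$ on $\{|\omega|>1/R\}$ and $F^{(1)}=I_p$ elsewhere. For large $n$ we have $F^{(1)}\le F_h$ and
$$c(1+|\omega|^2)^{-\sigma}I_p\le F^{(1)}\le CR^{2\sigma}(1+|\omega|^2)^{-\sigma}I_p.\tag{20}$$
In law, $h^{-\eta}G(h\,\cdot)$ is a sum of independent stationary fields with spectral densities $F^{(1)}$ and $F_h-F^{(1)}$. Accordingly, write $G_{x,h}=G^{(1)}_x+G_x^{(2)}$.

For the low frequency part,
$$\mathbb E\|G^{(2)}_x\|^2\le C\int_{|\omega|\le1/R}|\omega|^{2-2\sigma}d\omega\le C\ell^{-6}.$$
So, outside an event of probability $O(ne^{-c\ell^4})$, we have $\|G_x^{(2)}\|\le1/\ell=o(r)$ at all lattice points. In that case $x$ is good as soon as the following event occurs:
$$E_x=\Big\{\|v^TG^{(1)}_x-r\phi\|\le(1-2\gamma)r,\quad\|v_i^TG_x^{(1)}-\phi_i\|\le r_0\ \ (i\ge2)\Big\}.$$

The event $E_x$ is defined by a symmetric convex set shifted by $f=r\phi v+\sum_{i\ge2}\phi_iv_i$. With $\chi$ the cutoff of Section A.2, (20) gives, for $\psi\in L_0^2(K)^p$,
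$$|\langle\psi,f\rangle|\le\|K\psi\|_{(-\sigma)}\|\chi f\|_{(\sigma)}\le C\big(\operatorname{Var}\langle\psi,G_x^{(1)}\rangle\big)^{1/2}.$$
Thus $f$ has bounded Cameron–Martin norm. The shift inequality, Anderson's inequality (as $F^{(1)}\le F_h$) and Lemma 3.1 ii) yield
$$\mathbb P(E_x)\ge h^{\theta'D+o(1)},\qquad \theta'=\theta\Big(\frac{1-3\gamma}{1-2\gamma}\Big)^{D/\eta}<\theta .$$

Next, the translates $\chi_x=\chi(\cdot-x/h)$ have disjoint supports for large $n$. Hence $\sum_x\|\chi_xu\|_{(s)}^2\le C\|u\|_{(s)}^2$ for integers $s\ge0$, and by interpolation also for $s=\sigma$. By duality, the functions $f_x=(K\psi_x)(\cdot-x/h)$ satisfy
$$\Big\|\sum_xf_x\Big\|^2_{(-\sigma)}\le C\sum_x\|f_x\|^2_{(-\sigma)}$$
for all $\psi_x\in L_0^2(K)^p$. Together with (20), this gives
$$\operatorname{Var}\sum_x\langle\psi_x,G_x^{(1)}\rangle\le q\sum_x\operatorname{Var}\langle\psi_x,G^{(1)}_x\rangle,\qquad q=CR^{2\sigma}=h^{-o(1)}.$$

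By the decoupling inequality, the probability that no $E_x$ occurs in a given group is at most
$$\exp\Big(-q^{-1}\sum_x\mathbb P(E_x)\Big)\le\exp\big(-h^{-(\theta-\theta')D+o(1)}\big).$$
This is summable over the groups and over $n$.

**Step 3: the noise is large in one good window.** Condition on $G$, and choose the first good point $x_i$ in each group. Put $\varphi_i=\varphi^v_{x_i,h}$ and $\zeta_i=\xi_{x_i,h}(\varphi_i)/\|\varphi_i\|$. These variables are centered and jointly Gaussian, with standard deviations $s_i=\mathsf s(\varphi_i)/\|\varphi_i\|\le\|\Sigma\|^{1/2}$.

The points $x_i/h$ are at least $\ell$ apart. By Lemma 2.1 iii), the covariances of distinct $\zeta_i$ are bounded by $\varrho_n^4$, for a deterministic positive sequence $\varrho_n\to0$.

Put $t=\sqrt{2D(1-\theta)\ell}$, so that $N\ge e^{t^2/2}$. We must bound the probability $\pi_n$ that $\zeta_i<(s_i-\gamma)t$ for all $i$.

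If some $s_i\le\varrho_n$, that index alone gives $\pi_n\le\exp(-ct^2/\varrho_n^2)$.

Otherwise all correlations are at most $\varrho_n^2$. The event then implies $\max_i\zeta_i/s_i<(1-\gamma')t$, where $\gamma'=\min\{1/2,\gamma\|\Sigma\|^{-1/2}\}$. Let $\mathsf N_0,\dots,\mathsf N_N$ be independent standard normal variables. By Slepian's inequality, for large $n$,
$$\begin{aligned}\pi_n&\le\mathbb P\Big(\varrho_n\mathsf N_0+\sqrt{1-\varrho_n^2}\,\max_{i\ge1}\mathsf N_i<(1-\gamma')t\Big)\\&\le\mathbb P(\varrho_n\mathsf N_0<-\gamma't/4)+\mathbb P\big(\max_{i\ge1}\mathsf N_i<(1-\gamma'/2)t\big)\\&\le\exp(-ct^2/\varrho_n^2)+\exp(-e^{ct^2}).\end{aligned}$$

Since $t^2\asymp\log n$ and $\varrho_n\to0$, both bounds are summable in $n$. The Borel–Cantelli lemma gives the second inequality in (11) at one of the good points. ∎
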